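# Consistency training needs a width that grows with the number of steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training builds a one-step sampler by solving $T$ regression problems in turn, each labelled by the solution of the previous one. The guarantee of Li, Huang and Wei for this scheme requires the function class to fit all of these self-generated labels. We show that approximating the probability flow map is not a substitute for this requirement.

Consider two-layer networks with $m$ cosine neurons in dimension one, with infinite data and with every regression solved globally. We construct targets on which, for every grid of mesh below $c\,m^{-7/2}$, the trained sampler essentially returns its input noise. The flow maps of these targets are uniformly Lipschitz, the networks approximate them with error tending to zero in $m$, and a coarser grid succeeds. For a generic target, training fails to converge at every finite width.

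Conversely, for norm-bounded two-layer networks, width $m\gg T$ suffices, and an approximation error $\delta$ costs only $O(\sqrt\delta)$, uniformly in $T$. Examples show that neither the linear width nor the square root can be improved in that generality.

## 1 Introduction

Diffusion models generate data by integrating a differential equation from noise back to data, which takes many network evaluations. Consistency models (Song et al., 2023) learn the solution map of that equation and then sample with one evaluation. They can be trained without a teacher, by regressing the model at each noise level on the model at the level below.

Li, Huang and Wei (2024) formalized this as a sequence of $T$ least-squares problems over a class $\mathcal F$. Their Wasserstein bound has a discretization term that decreases with $T$, an optimization term $\varepsilon$, and an approximation term $\varepsilon_{\mathcal F}$. They regard the last as negligible for expressive classes such as neural networks, and conclude that it is enough to take $T$ large.

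However, $\varepsilon_{\mathcal F}$ does not measure how well $\mathcal F$ approximates the map to be learned. It is the sum of the distances from $\mathcal F$ to the labels that training produces along the way. The natural strengthening of their theorem would replace it by a function of the distance from $\mathcal F$ to the true flow maps. This paper studies how far that is possible.

**An overview of our contributions.**

- **A lower bound on the width.** For two-layer cosine networks, the replacement is impossible. Under the schedule of Li, Huang and Wei, the worst-case error stays above a constant unless
$$m\gtrsim (T/\log T)^{2/7}.$$
This holds in dimension one, with exact global optimization and infinite data (Theorem 1). A generic target defeats all widths at once (Corollary 1).
- **An upper bound.** For norm-bounded two-layer networks of width $m$, the term $\varepsilon_{\mathcal F}$ can be replaced by $O(\delta+\sqrt\delta+\sqrt{T/m})$. Here $\delta$ is the distance from the flow maps to the convex hull of the class (Theorem 2).
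- **Sharpness.** Training can fail at width $T-1$ even when one neuron represents every flow map exactly. The term $\sqrt\delta$ is attained by a convex class (Proposition 2).

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R$ and $\|\cdot\|$ for the norm of $L^2(\gamma)$. The Euclidean norm is $|\cdot|$, and $W_1$ is the Wasserstein distance of order one. The relation $a\lesssim b$, or $a=O(b)$, means $|a|\le Cb$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Preliminaries

### 2.1 Diffusion-based generative models

**Forward process.** Let $X_0\sim p$ and $Z\sim\mathcal N(0,I_d)$ be independent. For $0\le\theta\le\pi/2$, put
$$X(\theta)=X_0\cos\theta+Z\sin\theta,\qquad Y(\theta)=-X'(\theta).$$
A grid is a sequence $0\le\theta_1<\dots<\theta_T\le\pi/2$. In the usual notation, $\overline\alpha_t=\cos^2\theta_t$. The steps and the mesh of the grid are
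$$h_t=\theta_t-\theta_{t-1},\qquad \bar h=\max\{\theta_1,h_2,\dots,h_T,\pi/2-\theta_T\}.$$
We write $X_t=X(\theta_t)$, and $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the $L^2$ inner product and norm under the law of $X_t$.

**Reverse process.** Let $v_\theta(x)=\mathbb E[Y(\theta)\mid X(\theta)=x]$. The probability flow ODE $\mathrm dx/\mathrm d\theta=-v_\theta(x)$ has the same marginals as $X(\theta)$. For $k\le t$, its flow map $\Phi_{t\to k}$ sends the law of $X_t$ to that of $X_k$. We abbreviate $\Phi_t=\Phi_{t\to1}$.

### 2.2 Consistency training

Starting from $f_1=\mathrm{id}$, iterative consistency training minimizes in turn the losses
$$\mathcal L_t(f)=\mathbb E\,|f(X_t)-f_{t-1}(X_{t-1})|^2,\qquad t=2,\dots,T,$$
and outputs $f_T(Z)$. A *run over $\mathcal F$ with tolerances $\varepsilon_t$* is a sequence $f_t\in\mathcal F$ such that
$$\mathcal L_t(f_t)\le\inf_{\mathcal F}\mathcal L_t+\varepsilon_t^2 .$$
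The run is *exact* if every $\varepsilon_t$ is zero.

Let $K_tf(x)=\mathbb E[f(X_{t-1})\mid X_t=x]$. Then $\|K_tf\|_t\le\|f\|_{t-1}$, and $\mathcal L_t(f)$ equals $\|f-K_tf_{t-1}\|_t^2$ up to an additive constant. We call $K_tf_{t-1}$ the *label* at step $t$.

For $L_f$-Lipschitz flow maps and an exact run, Theorem 1 of Li, Huang and Wei (2024) reads
$$W_1(f_T(Z),X_1)\le C\,\frac{L_f^3d^{5/2}\log^5T}{T}+\varepsilon_{\mathcal F},\qquad \varepsilon_{\mathcal F}=\sum_{t\ge2}\mathbb E\,\big|(f_t-K_tf_{t-1})(X_t)\big|. \tag{1}$$
None of our proofs uses (1).

Other guarantees for consistency and flow-map models include Lyu et al. (2023), Dou et al. (2024), Boffi et al. (2024), Spagnoletti et al. (2026) and Yakovlev (2026). On the negative side, Geng et al. (2024) observed that small steps make training slow and unstable. Sabour et al. (2025) showed that additional *sampling* steps can hurt an imperfect model. We know of no earlier lower bound relating the width to the number of *training* steps.

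**This paper: approximating the flow map.** We ask what can be guaranteed when $\mathcal F$ is only known to approximate the maps $\Phi_t$. In the language of reinforcement learning, (1) assumes completeness, whereas we assume realizability (see Chen and Jiang, 2019).

## 3 Non-asymptotic width requirements for consistency training

### 3.1 Assumptions and setup

**Networks.** For $m\ge1$ and $2\le R\le\infty$, let $\mathcal N_{m,R}$ consist of the functions
$$f(x)=ax+b+\sum_{k=1}^m\operatorname{Re}\big(c_ke^{iw_kx}\big),\qquad |a|\le R,\quad \sum_{k=1}^m|c_k|(1+|w_k|)\le R, \tag{2}$$
where $a,b,w_k\in\mathbb R$ and $c_k\in\mathbb C$. These are two-layer cosine networks with a skip connection, and all parameters are trained. The case $R=\infty$ is unconstrained. For $R<\infty$, the admissible neurons form a compact subset of $L^2$, so exact runs exist.

**Target data distribution.** Let $\mathcal P$ be the set of probability measures $u\gamma$ with mean $0$ and variance $1$, where $u$ is uniformly continuous and $B^{-1}\le u\le B$ for some $B$. We write $\mathcal P_B$ when $B$ is specified. We equip $\mathcal P$ with the supremum distance between the functions $u$. A target is *smooth* if all derivatives of $u$ are bounded.

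**Learning rate schedule.** Our theorems allow arbitrary grids. By the *standard schedule* we mean that of Li, Huang and Wei (2024, Sections 3.1 and 4.1). With $\alpha_t=\overline\alpha_t/\overline\alpha_{t-1}$ and $T$ large, it satisfies
$$\frac{1-\alpha_t}{1-\overline\alpha_{t-1}}\lesssim\frac{\log T}{T},\qquad 1-\overline\alpha_1\le T^{-2},\qquad \overline\alpha_T\le T^{-2}.$$
The identity $\sin h_t\sin(\theta_t+\theta_{t-1})=(1-\alpha_t)\cos^2\theta_{t-1}$ gives $\sin h_t\le(1-\alpha_t)\cot\theta_{t-1}$. Hence $\bar h\lesssim(\log T)/T$.

The next proposition shows that these targets have regular flows, small discretization error and good network approximations.

**Proposition 1.** *Let $p\in\mathcal P_B$ and fix a grid. The following hold with constants depending only on $B$.*

*(a) Every flow map is $B^4$-Lipschitz.*

*(b) Every flow map is within $O(m^{-3/4}+R^{-3/2})$ of $\mathcal N_{m,R}$ in $L^2(\gamma)$.*

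*(c) There are flow maps $g_1=\mathrm{id},g_2,\dots,g_T$ such that*
$$\sum_{t\ge2}\|K_tg_{t-1}-g_t\|_t+W_1(g_T(Z),X_1)\lesssim\sqrt{\bar h}.$$

By (c), training over all measurable functions has error $O(\sqrt{\bar h})$.

### 3.2 Main results

**Theorem 1.** *Let $\mu=u_0\gamma\in\mathcal P$ be smooth. There is $\eta_0>0$ such that, for all $m\ge1$ and $0<\eta\le\eta_0$, some smooth $p=u\gamma\in\mathcal P$ with $\|u-u_0\|_\infty\le\eta$ has the following property.*

*Take any $R\in[2,\infty]$ and any grid with $\bar h\le\eta^{10}m^{-7/2}$. Then exact runs over $\mathcal N_{m,R}$ exist. Every run with tolerances $\varepsilon_t\le\eta^8m^{-3}h_t\theta_t$ satisfies*
$$\max_t\|f_t-\mathrm{id}\|\le\eta,\qquad W_1(f_T(Z),X_1)\ge W_1(\gamma,\mu)-3\eta .$$

Thus the sampler outputs nearly Gaussian noise, whatever the shape of $\mu$. The allowed tolerances have a sum of order $\eta^8m^{-3}$, independently of $T$, so the failure does not depend on exact minimization.

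The theorem does not contradict (1). It shows that $\varepsilon_{\mathcal F}$ can be of constant order for a class that approximates the flow maps arbitrarily well. It also survives truncation of the target to the bounded support assumed for (1); see Appendix A.7.

The target in Theorem 1 depends on $m$. A Baire category argument removes this dependence.

**Corollary 1.** *Use the standard schedule. For every $p$ in a dense $G_\delta$ subset of $\mathcal P$, every $m$, every finite $R\ge2$, and any choice of exact runs over $\mathcal N_{m,R}$,*
$$\liminf_{T\to\infty}W_1(f_T(Z),\gamma)=0 .$$

Our second theorem holds in any dimension. Let $\mathcal C$ be a convex set of maps, and let $\mathcal A$ be a set of neurons with $\|\phi\|_t\le R$ for all $\phi\in\mathcal A$ and all $t$. Define
$$\mathcal F_m=\Big\{\ell+\sum_{k=1}^m\lambda_k\phi_k:\ \ell\in\mathcal C,\ \phi_k\in\mathcal A,\ \lambda_k\ge0,\ \sum_k\lambda_k=1\Big\}.$$
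Convex classes correspond to $\mathcal A=\{0\}$ and $R=0$.

**Theorem 2.** *Let $m\ge2$ and $M^2=\max\{d,\mathbb E|X_0|^2\}$. Suppose that all members of $\mathcal F_m$ are $\Lambda$-Lipschitz. For any square-integrable maps $g_1=\mathrm{id},g_2,\dots,g_T$, for instance $g_t=\Phi_t$, put*
$$\mathcal D=\sum_{t\ge2}\|K_tg_{t-1}-g_t\|_t,\qquad \delta=\max_{t\ge2}\ \inf_{g\in\operatorname{conv}\mathcal F_m}\|g-g_t\|_t .$$
*Then every exact run over $\mathcal F_m$ satisfies*
$$\|f_T-g_T\|_T\le\mathcal D+\delta+\sqrt{\pi\Lambda M\delta}+R\sqrt{8T/m}.$$

Here $\mathcal D$ is a discretization error and does not involve the class. For finite $R$, the class $\mathcal N_{m,R}$ has the form $\mathcal F_m$ with $\Lambda=2R$. Its convex hull contains $\mathcal N_{n,R}$ for every $n$. For $p\in\mathcal P_B$, Proposition 1 and Theorem 2 therefore give
$$W_1(f_T(Z),X_1)\lesssim\sqrt{\bar h}+R^{-1/4}+R\sqrt{T/m}. \tag{3}$$

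Now fix a smooth $\mu\in\mathcal P_{3/2}$ other than $\gamma$, and a small $\eta$. Theorem 1 and (3) yield the following.

**Corollary 2.** *Use the standard schedule and exact runs over $\mathcal N_{m,R}$. There is a constant $c>0$ such that:*

*(a) For each $m$, some target in $\mathcal P_2$ has $W_1(f_T(Z),X_1)\ge c$ for all $R$ and all $T$ with $m\le c\,(T/\log T)^{2/7}$.*

*(b) If $m\ge6T$ and $R=(m/T)^{2/5}$, every target in $\mathcal P_2$ has error $O\big(\sqrt{(\log T)/T}+(T/m)^{1/10}\big)$.*

In particular, refining the grid can ruin a successful training procedure. Take $m$ large, $R=m^{1/5}$, and the target in (a). With $T=\lceil\sqrt m\rceil$, the error is $O(m^{-1/20})$ by (3). With the same target and class, and any $T\ge m^4$, the error is at least $c$.

The next examples show that Theorem 2 needs both of its last two terms.

**Proposition 2.**

*(a) Let $d=T\ge3$, $p=\mathcal N(0,\operatorname{diag}(\frac54,1,\dots,1))$ and $\theta_t=\frac{\pi(t-1)}{2(T-1)}$. Let $\mathcal C=\{\mathrm{id}\}$, and let $\mathcal A$ be the linear maps of rank at most one and operator norm at most $2$. Every $\Phi_t$ lies in $\mathcal F_1$, and $g_t=\Phi_t$ gives $\mathcal D\lesssim T^{-1/2}$. Nevertheless, for $1\le m\le T-1$, every exact run over $\mathcal F_m$ has $W_1(f_T(Z),X_1)\ge0.09$.*

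*(b) Let $p=\mathcal N(1,1)$. For every small $\delta>0$, there is a convex class of $4$-Lipschitz functions within $\delta$ of every flow map, over which exact runs have error at least $\sqrt\delta/3$ on all sufficiently fine grids.*

The closest earlier ideas come from numerical analysis. It is classical that projected time stepping with small steps sees only the tangent space of the model; this is the Dirac–Frenkel principle. Feischl et al. (2024) stress that approximability of the solution is therefore not sufficient. Appelö and Cheng (2024) give a low-rank evolution whose tangent projection vanishes. Zhang et al. (2024) prove a posteriori bounds for schemes that refit a network at every step. In reinforcement learning, Tsitsiklis and Van Roy (1997) designed a nonlinear class on which temporal-difference learning diverges.

In Theorem 1 the class is a standard one of arbitrary width, the initial condition is prescribed, and each step is a global optimization. Training itself drives all $m$ neurons into a well-conditioned configuration that cannot learn the target.

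The mechanism is as follows. We multiply $\mu$ by a tiny ripple containing $m$ high frequencies. Training starts at low noise, where the ripple dominates the velocity, so the first regression assigns one neuron to each frequency. At each later step, the true signal adds only $O(h_t)$ to the label, which is much less than the loss of accuracy from reassigning a neuron. The signal is also almost orthogonal to every small change of the parameters. It is therefore discarded at every step, although its total over all steps is of constant order.

## 4 Proof of Theorem 1

In this section and in Appendices A.1–A.3, constants depend only on $\mu$, and $\eta$ is sufficiently small.

### 4.1 Preliminary properties

**The target.** Set
$$A=\eta^{-2},\quad D=\eta^{-4}\sqrt m,\quad \Omega=mD,\quad \rho=\frac{mA}{\Omega}=\frac{\eta^2}{\sqrt m},\quad \omega_k=\Omega+kD\quad(1\le k\le m).$$
The hypotheses of the theorem become
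$$\bar h\,\Omega^2\sqrt m\le\eta^2,\qquad \varepsilon_t\le\bar\varepsilon_t:=\Omega^{-2}h_t\theta_t. \tag{4}$$
Fix $\chi_0,\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ with $\int x^j\chi_l\,\mathrm d\gamma=\mathbf 1_{j=l}$ for $0\le j,l\le2$. Define
$$\psi(x)=\sum_{k=1}^m\frac A{\omega_k}\sin(\omega_kx),\qquad \chi=\sum_{l=0}^2\chi_l\int x^lu_0\psi\,\mathrm d\gamma,\qquad u=u_0(1+\psi)-\chi .$$
We have $\|\psi\|_\infty\le\rho$. Three integrations by parts give $\|\chi\|_\infty+\|\chi'\|_\infty\lesssim\rho\Omega^{-3}$. Hence $p=u\gamma$ is a smooth member of $\mathcal P$, and $\|u-u_0\|_\infty\lesssim\eta^2$.

The pair $(X(\theta),Y(\theta))$ has density $u(x\cos\theta+y\sin\theta)$ with respect to $\gamma\otimes\gamma$. Write
$$P_\theta g(x)=\int g(x\cos\theta+y\sin\theta)\,\gamma(\mathrm dy).$$
Then $X(\theta)$ has law $(P_\theta u)\gamma$, so $\|\cdot\|_t\asymp\|\cdot\|$. The velocity is bounded by a constant, and Gaussian integration by parts gives
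$$v_\theta=\sin\theta\,\frac{P_\theta(u')}{P_\theta u}.$$
Let $v^0_\theta$ be the same expression with $u_0$ in place of $u$. It satisfies $\|v_\theta^0\|_\infty\lesssim\theta$.

**The reference trajectory.** Let $G_t=(1+\Omega\theta_t)^{-3}$, and put
$$s_{k,t}=A\sin h_t\sin\theta_t\,e^{-\omega_k^2\sin^2\theta_t/2},\qquad \sigma_t=Ah_t\theta_tG_t,$$
$$S_{k,t}=\sum_{j=2}^ts_{k,j},\qquad \Sigma_t=\sum_{j=2}^t\sigma_j,\qquad a_t^*=\prod_{j=2}^t\cos h_j\in[1-\bar h,1].$$
We shall show that $f_t$ stays close to
$$f_t^*(x)=a_t^*x+\sum_kS_{k,t}\cos(\omega_kx).$$
The following four lemmas are proved in Appendix A.

**Lemma 1.** *For $t\ge2$ and all $k$,*
$$s_{k,t}\lesssim\sigma_t,\qquad S_{k,t}\asymp\Sigma_t,\qquad m\Omega\Sigma_t\le\rho,\qquad h_t\theta_t+\sum_{j=2}^t\bar\varepsilon_j\lesssim\eta^2\Sigma_t .$$

**Lemma 2.** *For $t\ge2$ and $\theta=\theta_t$,*
$$\|P_\theta u-P_\theta u_0\|_\infty\lesssim\rho G_t,\qquad h_t\|v_\theta-v_\theta^0\|_\infty\lesssim m\sigma_t,$$
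$$\Big\|\sin h_t\,(v_\theta-v_\theta^0)-\sum_ks_{k,t}\cos(\omega_kx)\Big\|\lesssim\eta^2\sigma_t .$$

**Lemma 3.** *Suppose that $|w_k-\omega_k|\le1$ for all $k$. For $\alpha,\beta\in\mathbb R$ and $\lambda_k,\lambda_k'\in\mathbb C$,*
$$\Big\|\alpha x+\beta+\sum_k\operatorname{Re}\big[(\lambda_k+\lambda_k'x)e^{iw_kx}\big]\Big\|^2\asymp\alpha^2+\beta^2+\sum_k\big(|\lambda_k|^2+|\lambda_k'|^2\big).$$

For a network written as in (2), put $z_k=w_k-\omega_k$. Its *error vector* at step $t$ is
$$\mathbf e=\big(a-a_t^*,\ b,\ (c_k-S_{k,t})_k,\ (S_{k,t}z_k)_k\big).$$
The last lemma lets us handle global minimizers. It makes no assumption on the sizes of the weights or on the separation of the frequencies.

**Lemma 4.** *Let $t\ge2$, and let $f\in\mathcal N_{m,\infty}$ satisfy $\|f-f_t^*\|\lesssim\eta\Sigma_t$. Then $f$ has a representation (2) with $|\mathbf e|\lesssim\eta\Sigma_t$. In particular, $|z|\lesssim\eta$.*

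### 4.2 Main analysis

Let $\mathbf e_t$ be the error vector of $f_t$. We represent $f_1=\mathrm{id}$ with $c_k=0$ and $w_k=\omega_k$, so that $\mathbf e_1=0$. We shall prove that $|\mathbf e_{t-1}|\le\eta\Sigma_{t-1}$ implies
$$|\mathbf e_t|\le|\mathbf e_{t-1}|+C\big(\eta^2\sigma_t+\eta^2h_t\Sigma_t+\bar\varepsilon_t\big). \tag{5}$$
Summing (5) and using Lemma 1 gives $|\mathbf e_t|\le C'\eta^2\Sigma_t\le\eta\Sigma_t$. By induction, this bound then holds for all $t$.

Fix $t$ and drop it from the notation. A superscript $-$ refers to step $t-1$. Write $f^-=a^-x+b^-+g$, where $g$ is the sum of the neurons. The induction hypothesis and Lemma 1 give
$$|c_k^-|\lesssim S_k^-,\qquad |z^-|\lesssim\eta,\qquad |a^--1|+\|g'\|_\infty\lesssim\rho .$$

**Step 1: expanding the label.** The second derivative of $\vartheta\mapsto g(X(\vartheta))$ is $g''(X)Y^2-g'(X)X$. By Lemma 3, its $L^2$ norm is
$$O(\|g''\|+\|xg'\|)=O(\Omega^2\sqrt m\,\Sigma).$$
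Also $X_{t-1}=X(\theta)\cos h+Y(\theta)\sin h$. Taylor's formula and (4) show that the label $y=K_tf^-$ satisfies
$$\big\|y-a^-x\cos h-b^--g-\sin h\;v_\theta\,(a^-+g')\big\|\lesssim\eta^2h\Sigma .$$
Define
$$\tilde y=a^-x\cos h+b^-+g+\sum_ks_k\cos(\omega_kx),\qquad U=\sin h\;v^0_\theta\,(a^-+g').$$
The term $U$ carries the information about $\mu$. Lemmas 1–3 give
$$h\|v_\theta-v^0_\theta\|_\infty\|g'\|\lesssim m\sigma\cdot\Omega\sqrt m\,\Sigma\le\eta^2\sigma,$$
$$|a^--1|\,\Big\|\sum_ks_k\cos(\omega_kx)\Big\|\lesssim\rho\sqrt m\,\sigma=\eta^2\sigma .$$
Together with the last estimate of Lemma 2, these yield
$$y=\tilde y+U+\mathcal R,\qquad \|\mathcal R\|\lesssim\eta^2(\sigma+h\Sigma),\qquad \|U\|\lesssim h\theta\lesssim\eta^2\Sigma. \tag{6}$$

**Step 2: locating every near-minimizer.** The contribution of neuron $k$ to $\tilde y-f^*$ is the real part of
$$c_k^-e^{iw_k^-x}-S_k^-e^{i\omega_kx}=e^{iw_k^-x}\Big[c_k^--S_k^-+iS_k^-z_k^-x+O\big(S_k^-(z_k^-)^2x^2\big)\Big].$$
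Lemma 3 gives $\|\tilde y-f^*\|\lesssim|\mathbf e^-|+\Sigma|z^-|^2\lesssim\eta\Sigma$. By (6), also $\|y-f^*\|\lesssim\eta\Sigma$.

Let $f\in\mathcal N_{m,\infty}$ have loss within $\bar\varepsilon^2$ of the infimum over $\mathcal N_{m,\infty}$. Comparison with $f^*$ gives $\|y-f\|\lesssim\eta\Sigma$, and hence $\|f-f^*\|\lesssim\eta\Sigma$. By Lemma 4,
$$|\mathbf e|\lesssim\eta\Sigma,\qquad |z|\lesssim\eta. \tag{7}$$

All such $f$ thus have parameters in a bounded set, so the infimum is attained. They also satisfy $|a|\le2$ and $\sum_k|c_k|(1+|w_k|)\lesssim\rho$, so they lie in $\mathcal N_{m,2}$. The infimum is therefore the same for all $R\ge2$, and we may take $f=f_t$.

The constant in (7) is too large to close the induction. The remaining steps improve it.

**Step 3: approximate stationarity.** For $\mathbf n=(\alpha,\beta,(\lambda_k),(\nu_k))$, with $\lambda_k$ complex and the other entries real, define the tangent vector
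$$\tau_{\mathbf n}=\alpha x+\beta+\sum_k\operatorname{Re}\Big[\Big(\lambda_k+i\nu_k\frac{c_k}{S_k}x\Big)e^{iw_kx}\Big].$$
By (7) and Lemma 3, $\|\tau_{\mathbf n}\|_t\asymp|\mathbf n|$.

Let $|\mathbf n|=1$ and $\kappa=\pm\bar\varepsilon$. The network with parameters
$$(a+\kappa\alpha,\ b+\kappa\beta,\ c_k+\kappa\lambda_k,\ w_k+\kappa\nu_k/S_k)$$
differs from $f+\kappa\tau_{\mathbf n}$ by $O(\kappa^2/\Sigma)$ in norm. Its loss is at least $\mathcal L_t(f)-\bar\varepsilon^2$. Since $\|y-f\|+\bar\varepsilon\lesssim\Sigma$, expanding the square gives
$$2\kappa\langle y-f,\tau_{\mathbf n}\rangle_t\le\bar\varepsilon^2+C\kappa^2 .$$
Using both signs of $\kappa$, we obtain
$$|\langle y-f,\tau_{\mathbf n}\rangle_t|\lesssim\bar\varepsilon. \tag{8}$$

**Step 4: the signal is almost orthogonal to the tangent space.** Put $\Delta_k=w_k-w_k^-$ and $S^-\Delta=(S_k^-\Delta_k)_k$. We claim that, for $|\mathbf n|=1$,
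$$|\langle U,\tau_{\mathbf n}\rangle_t|\lesssim\eta^2\sigma+\bar\varepsilon+\eta\,|S^-\Delta|. \tag{9}$$
By Lemma 2, replacing the weight $P_\theta u$ by $P_\theta u_0$ changes the inner product by $O(\rho Gh\theta)=O(\eta^2\sigma)$. After the replacement, the inner product equals
$$\sin h\sin\theta\int(a^-+g')\,\tau_{\mathbf n}\,P_\theta(u_0')\,\mathrm d\gamma .$$
Let $J(\xi)=\int e^{i\xi x}P_\theta(u_0')\,\mathrm d\gamma$. Since $\mu$ has mean $0$ and variance $1$,
$$J(0)=\int xu_0\,\mathrm d\gamma=0,\qquad J'(0)=i\cos\theta\int(x^2-1)u_0\,\mathrm d\gamma=0 .$$
Together with integration by parts, this gives $|J(\xi)|+|J'(\xi)|\lesssim\min\{|\xi|,|\xi|^{-10}\}$, uniformly in $\theta$.

Expand $(a^-+g')\tau_{\mathbf n}$ into $O(m^2)$ terms of the form $e^{i\xi x}$ or $xe^{i\xi x}$, each with a bounded coefficient. There are three kinds of terms.

- Those from $a^-(\alpha x+\beta)$ integrate to zero.
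- Those with $\xi=\pm\Delta_k$, which pair neuron $k$ with itself, contribute at most a constant times $\sum_k\Omega S_k^-|\Delta_k|(|\lambda_k|+|\nu_k|)\lesssim\Omega|S^-\Delta|$.
- All others have $|\xi|\ge D/2$. They contribute $O(m^2D^{-10})=O(\Omega^{-2})$, because $m\le D^2$.

Multiplying by $h\theta$ and using $h\Omega\le\eta$ proves (9).

**Step 5: closing the induction.** Let $\mathbf d=(\alpha,\beta,(\lambda_k),(\nu_k))$ have entries
$$\alpha=a-a^-\cos h,\qquad \beta=b-b^-,\qquad \lambda_k=c_k-c_k^--s_k,$$
$$\nu_k=S_kz_k-S_k^-z_k^-=S_k^-\Delta_k+s_kz_k .$$
Then
$$|\mathbf e|\le|\mathbf e^-|+|\mathbf d|,\qquad |S^-\Delta|\le|\mathbf d|+C\eta\sigma. \tag{10}$$
The contribution of neuron $k$ to $f-\tilde y$ is the real part of
$$e^{iw_kx}\big[c_k-c_k^-e^{-i\Delta_kx}-s_ke^{-iz_kx}\big]
=e^{iw_kx}\Big[\lambda_k+i(c_k^-\Delta_k+s_kz_k)x+O\big((S_k^-\Delta_k^2+s_kz_k^2)x^2\big)\Big].$$
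Moreover,
$$c_k^-\Delta_k+s_kz_k-\nu_k\frac{c_k}{S_k}=(c_k^--S_k^-)\Delta_k-\nu_k\frac{c_k-S_k}{S_k}.$$
Consequently,
$$\|f-\tilde y-\tau_{\mathbf d}\|\lesssim\sum_k\Big(|c_k^--S_k^-||\Delta_k|+|\nu_k|\frac{|c_k-S_k|}{S_k}+S_k^-\Delta_k^2+s_kz_k^2\Big).$$
By Cauchy–Schwarz, the induction hypothesis, (7) and (10),
$$\|f-\tilde y-\tau_{\mathbf d}\|\lesssim\eta|S^-\Delta|+\eta|\mathbf d|+\eta^2\sigma\lesssim\eta|\mathbf d|+\eta^2\sigma. \tag{11}$$

By (6),
$$\tau_{\mathbf d}=U+\mathcal R-(y-f)-(f-\tilde y-\tau_{\mathbf d}).$$
If $\mathbf d\ne0$, take the inner product of this identity with $\tau_{\mathbf d}/|\mathbf d|$. The estimates (6) and (8)–(11) give
$$|\mathbf d|\lesssim\eta^2\sigma+\eta^2h\Sigma+\bar\varepsilon+\eta|\mathbf d| .$$
For small $\eta$, the last term can be absorbed into the left side. With (10), this proves (5).

**Conclusion.** For every $t$, we now have $\|f_t-\mathrm{id}\|\lesssim\bar h+m\Sigma_t\lesssim\eta^2$. This is at most $\eta$ when $\eta$ is small, so $W_1(f_T(Z),\gamma)\le\eta$. Also $W_1(X_1,p)\le\theta_1\le\eta$ and $W_1(p,\mu)\le\int|x|\,|u-u_0|\,\mathrm d\gamma\le\eta$. The triangle inequality completes the proof. ∎

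## 5 Proof of Theorem 2

The argument adapts the sampling and greedy steps of Maurey, Jones and Barron (see Barron, 1993). We free one neuron at a cost of order $m^{-2}$ in the loss, and use it to test optimality against the whole convex hull.

Fix $t$. Write $y=K_tf_{t-1}$, $r=y-f_t$ and $f_t=\ell+n$, where $n=\sum_k\lambda_k\phi_k$.

**Testing against the convex hull.** Let $\lambda_1,\lambda_2$ be the two smallest weights, so that $\lambda_1\lambda_2\le m^{-2}$. Give their combined weight to $\phi_1$ or $\phi_2$ at random, with probabilities proportional to $\lambda_1$ and $\lambda_2$. If both weights vanish, simply drop one of these neurons. The resulting $n'$ uses at most $m-1$ neurons, and
$$\mathbb En'=n,\qquad \mathbb E\|n'-n\|_t^2=\lambda_1\lambda_2\|\phi_1-\phi_2\|_t^2\le4R^2/m^2 .$$
For any $\phi\in\mathcal A$, the function $\ell+(1-\frac1m)n'+\frac1m\phi$ belongs to $\mathcal F_m$. Its expected loss is at least the loss of $f_t$, so
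$$0\le-\frac2m\langle r,\phi-n\rangle_t+\frac{8R^2}{m^2}.$$
Convexity of $\mathcal C$ also gives $\langle r,\ell'-\ell\rangle_t\le0$ for all $\ell'\in\mathcal C$. Hence $\langle r,g-f_t\rangle_t\le4R^2/m$ for every $g\in\operatorname{conv}\mathcal F_m$. It follows that
$$\langle r,g_t-f_t\rangle_t\le4R^2/m+\delta\|r\|_t .$$

**The recursion.** Let $e_t=\|f_t-g_t\|_t$ and $d_t=\|K_tg_{t-1}-g_t\|_t$. Then
$$e_t^2=\|y-g_t\|_t^2-\|r\|_t^2+2\langle r,g_t-f_t\rangle_t\le(e_{t-1}+d_t)^2+\frac{8R^2}m+\big(2\delta\|r\|_t-\|r\|_t^2\big).$$
For $t=2$, we bound the last bracket by $\delta^2$. For $t\ge3$, the function $f_{t-1}$ is itself a competitor, so
$$\|r\|_t\le\|K_tf_{t-1}-f_{t-1}\|_t\le\Lambda\big(\mathbb E|X_{t-1}-X_t|^2\big)^{1/2}\le\Lambda Mh_t .$$
Thus $e_t^2\le(e_{t-1}+d_t)^2+b_t$, where $b_t\ge0$ and
$$\sum_tb_t\le\delta^2+\pi\Lambda M\delta+8R^2T/m .$$
Since $e_1=0$, induction and Minkowski's inequality give $e_T\le\sum_td_t+(\sum_tb_t)^{1/2}$. ∎

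## 6 Discussion

The number of steps and the size of the network cannot be chosen independently in iterative consistency training. The method proceeds from low noise to high noise, so it meets fine details first. On a fine grid, the neurons spent on those details may never be released. For norm-bounded networks, a width much larger than $T$ makes releasing a neuron cheap enough to prevent this.

Several questions remain open. The linear threshold in Theorem 2 is sharp over all dictionaries and dimensions, but for cosine networks on the line we only place the exponent between $2/7$ and $1$. Theorem 1 relies on separation of frequencies and does not cover ReLU networks. Finally, we study the sequential scheme of Li, Huang and Wei, and we do not know whether the same obstruction affects one time-conditioned network trained at all noise levels together.

## A Proof of auxiliary results

### A.1 Proof of Lemma 1

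The bound $s_{k,t}\lesssim\sigma_t$ follows from $\sin\theta\ge2\theta/\pi$ and $\omega_k\ge\Omega$.

Put $H_t=\sum_{j=2}^th_j\theta_j\le\pi^2/4$. Clearly $\Sigma_t\le AH_t$. Also
$$\Sigma_t\le\frac A\Omega\sum_j\frac{h_j}{(1+\Omega\theta_j)^2}\le\frac A\Omega\int_0^\infty\frac{\mathrm d\theta}{(1+\Omega\theta)^2}=\frac A{\Omega^2},$$
which gives $m\Omega\Sigma_t\le\rho$.

If $\theta_j\le1/\Omega$, then $s_{k,j}\gtrsim Ah_j\theta_j$, because $\omega_k\le2\Omega$. If $\theta_t\le1/\Omega$, this covers every $j\le t$. Otherwise, since $\bar h\le1/(4\Omega)$, the indices with $\theta_j\le1/\Omega$ contribute at least $\int_{1/(4\Omega)}^{3/(4\Omega)}\theta\,\mathrm d\theta=\Omega^{-2}/4$ to $H_t$. Therefore
$$S_{k,t}\asymp\Sigma_t\asymp A\min\{H_t,\Omega^{-2}\}.$$
Finally, both $h_t\theta_t$ and $\sum_{j\le t}\bar\varepsilon_j=\Omega^{-2}H_t$ are $O(\min\{H_t,\Omega^{-2}\})$, the former by (4). ∎

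### A.2 Proof of Lemma 2

Let $g\in\{u_0,u_0'\}$ and $\omega\in[\Omega,2\Omega]$, and write $E_\omega(x)=e^{i\omega x}$. Then
$$P_\theta E_\omega(x)=e^{i\omega x\cos\theta}e^{-\omega^2\sin^2\theta/2}=O(G_t).$$
The function $y\mapsto g(x\cos\theta+y\sin\theta)-P_\theta g(x)$ and its first four derivatives are $O(\theta(1+|y|))$, uniformly in $x$. Integrate it against $e^{i\omega y\sin\theta}\gamma(\mathrm dy)$, either directly or after four integrations by parts. This gives
$$\|P_\theta(gE_\omega)-P_\theta g\cdot P_\theta E_\omega\|_\infty\lesssim\theta(1+\Omega\theta)^{-4}\le G_t/\Omega .$$
Sum over the $m$ frequencies, and use $\Omega^{-3}\lesssim G_t$ for the terms involving $\chi$. Uniformly in $x$,
$$P_\theta u=P_\theta u_0+O(\rho G_t),\qquad P_\theta(u')=P_\theta(u_0')+P_\theta u_0\cdot P_\theta(\psi')+O(\rho G_t).$$
The first relation is the first claim. Dividing the two relations gives
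$$v_\theta-v^0_\theta=\sin\theta\,P_\theta(\psi')+O\big(\theta\rho G_t(1+|P_\theta(\psi')|)\big). \tag{12}$$
Since $\|P_\theta(\psi')\|_\infty\lesssim mAG_t$, the second claim follows.

By Lemma 3, $\|P_\theta(\psi')\|\le\|\psi'\|\lesssim A\sqrt m$. After multiplication by $\sin h_t$, the remainder in (12) therefore has norm $O(\rho\sqrt m\,\sigma_t)=O(\eta^2\sigma_t)$. The main term becomes $\sum_ks_{k,t}\cos(\omega_kx\cos\theta)$. Removing the factor $\cos\theta$ changes it in norm by
$$O\Big(\sum_ks_{k,t}\,\Omega\theta^2\Big)=O(m\sigma_t/\Omega)=O(\eta^2\sigma_t),$$
where we used $\Omega^2\theta^2e^{-\Omega^2\sin^2\theta/2}\lesssim G_t$. ∎

### A.3 Proof of Lemmas 3 and 4

**Lemma 3.** Consider the functions $e^{iwx}$ and $xe^{iwx}$ for $w\in\{0,\pm w_1,\dots,\pm w_m\}$. The two functions with a given $w$ are orthonormal. Distinct frequencies differ by at least $D-2$, so all other inner products are $O(e^{-D^2/8})$. Since $m\le D^2$ and $D\ge\eta^{-4}$, the Gram matrix is within $1/2$ of the identity in operator norm. ∎

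**Lemma 4.** Drop the index $t$, and choose all $w_j\ge0$. Call an index $k$ *matched* if some $w_j$ lies within $D/4$ of $\omega_k$. We first show that every index is matched, using an annihilating filter as in Prony's method.

Suppose that $n\ge1$ indices are unmatched. Assign one nearby neuron to each matched index. This leaves $n$ unassigned neurons. For an unmatched $k$, let $\Xi_k$ be the multiset consisting of $0$ twice, all $\pm w_j$, all $-\omega_l$, and all $\omega_l$ with $l\ne k$. Put
$$V_k=\sum_{\xi\in\Xi_k}\frac1{|\xi-\omega_k|}.$$
The elements other than the unassigned $+w_j$ contribute $O(\log(2m)/D)$ to $V_k$. Each unassigned $w_j$ is at distance at least $D/4$ from every unmatched $\omega_k$. Its contributions, summed over all unmatched $k$, are therefore $O(\log(2m)/D)$. Averaging over the $n$ unmatched indices, we find one with $V_k\lesssim\log(2m)/D$. For this index, $V_k\le1$.

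Write
$$\mathsf p(z)=\prod_{\xi\in\Xi_k}\Big(1-\frac z{\xi-\omega_k}\Big)=\sum_j\mathsf p_jz^j,\qquad \varphi=\sum_j\mathsf p_j(-i)^j\mathrm{He}_j,$$
where $\mathrm{He}_j$ are the Hermite polynomials with $\|\mathrm{He}_j\|^2=j!$. Since $|\mathsf p_j|\le V_k^j/j!$, we have $\|\varphi\|^2\le e$. Moreover,
$$\int e^{izx}\varphi\,\mathrm d\gamma=\mathsf p(z)e^{-z^2/2}.$$
Integration against $e^{-i\omega_kx}\varphi$ thus annihilates every term of $f-f^*$ except $-\frac12S_ke^{i\omega_kx}$. The double root takes care of the affine part. Hence $S_k/2\le\sqrt e\,\|f-f^*\|\lesssim\eta\Sigma$, which contradicts Lemma 1.

We may therefore label the neurons so that $|z_k|\le D/4$ for every $k$. Let
$$N_k^2=\|c_ke^{iw_kx}-S_ke^{i\omega_kx}\|^2=|c_k-S_ke^{-z_k^2/2}|^2+S_k^2(1-e^{-z_k^2}).$$
This formula gives
$$N_k\asymp|c_k-S_k|+S_k\min\{|z_k|,1\},\qquad |c_k|\le N_k+S_k .$$
Put $N^2=(a-a^*)^2+b^2+\frac12\sum_kN_k^2$. Group the frequencies of $f-f^*$ as $\{0\}$, $\{w_k,\omega_k\}$ and $\{-w_k,-\omega_k\}$. Different groups are at distance at least $D/2$, so
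$$\big|\,\|f-f^*\|^2-N^2\big|\lesssim m^2De^{-D^2/8}(N^2+\Sigma^2)\le\eta^4(N^2+\Sigma^2).$$
Thus $N\lesssim\eta\Sigma$. This forces $|z_k|<1$ for every $k$, and then $|\mathbf e|\asymp N$. ∎

### A.4 Proof of Proposition 1

Let $q_\theta$ and $Q_\theta$ be the Lebesgue density and distribution function of $X(\theta)$. Flow maps on the line are increasing, so they have the form $Q_{\theta'}^{-1}\circ Q_\theta$.

**(a)** Let $\Gamma$ be the Gaussian distribution function, and let $I=\Gamma'\circ\Gamma^{-1}$. The function $I$ is concave and vanishes at $0$ and $1$. Both $Q_\theta/\Gamma$ and $(1-Q_\theta)/(1-\Gamma)$ lie in $[B^{-1},B]$. By concavity, so does $I(Q_\theta)/I(\Gamma)$. Hence $q_\theta/I(Q_\theta)\in[B^{-2},B^2]$. A flow map $\Phi$ therefore satisfies
$$\Phi'(x)=\frac{q_\theta(x)}{q_{\theta'}(\Phi(x))}\le B^4 .$$

**(b)** Let $n\ge3$ and $L=\log n$. Extend $\Phi|_{[-L,L]}$ by reflection to a $4L$-periodic Lipschitz function. This changes $\Phi$ by $O(1/n)$ in $L^2(\gamma)$. The Fourier coefficients $\hat\Phi_l$ of the extension, at frequencies $\xi_l=\pi l/(2L)$, satisfy $\sum_l|\hat\Phi_l|^2\xi_l^2\lesssim1$.

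Truncation to $|l|\le n$ has mean square error $O(L^2/n^2)$ over a period. Its error in $L^2(\gamma)$ is therefore $O(L^{3/2}/n)=O(n^{-3/4})$. By Cauchy–Schwarz,
$$\sum_{0<|l|\le n}|\hat\Phi_l|(1+|\xi_l|)\lesssim\sqrt n .$$
Take $n=\min\{m,\lfloor cR^2\rfloor\}$ with $c$ small. If this number is below $3$, approximate $\Phi$ by a constant instead.

**(c)** If $\bar h>1/4$, take every $g_t=\mathrm{id}$. Otherwise let $j$ be the first index with $\theta_j\ge\sqrt{\bar h}$, so that $\theta_j\le2\sqrt{\bar h}$. Set $g_t=\mathrm{id}$ for $t\le j$, and $g_t=\Phi_{t\to j}$ for $t\ge j$. The steps $t\le j$ contribute at most $\sum_{t=2}^jh_t\le\theta_j$.

For $\theta\ge\theta_j$, let $\Psi_\theta=Q_{\theta_j}^{-1}\circ Q_\theta$ and $F(\theta)=\Psi_\theta(X(\theta))$. Since $\partial_\theta Q_\theta=v_\theta q_\theta$,
$$F'=\Psi_\theta'(X)\,\big(v_\theta(X)-Y\big),\qquad \Psi_\theta'(X)=\frac{q_\theta(X)}{q_{\theta_j}(F)}\le B^4 .$$
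In particular, $\mathbb E[F'(\theta)\mid X(\theta)]=0$.

The functions $P_\theta u$ and $v_\theta P_\theta u=\int y\,u(x\cos\theta+y\sin\theta)\,\gamma(\mathrm dy)$ are bounded. Differentiating the Gaussian kernel shows that their first derivatives in $x$ and $\theta$ are $O((1+|x|)/\theta)$. Hence
$$|F''|\lesssim\theta_j^{-1}(1+|X|+|Y|+|F|)^3 .$$
Each of $X,Y,F$ has law bounded by $B\gamma$. Taylor's formula now gives $\|K_tg_{t-1}-g_t\|_t\lesssim h_t^2/\theta_j$ for $t>j$. These terms sum to $O(\sqrt{\bar h})$.

Finally, $g_T(X_T)$ has the law of $X_j$, and $Z=X(\pi/2)$. So $W_1(g_T(Z),X_1)\le B^4\bar h+\theta_j$. ∎

### A.5 Proof of Corollary 1

The space $\mathcal P$ is open in a closed affine subspace of a Banach space, so it is a Baire space. Smooth targets are dense in it: mollify $u$, and then restore the three moments using $\chi_0,\chi_1,\chi_2$.

For $j\ge2$, consider the targets for which some $T\ge j$ has the following property: every exact run over any $\mathcal N_{m,R}$ with $2\le R\le j$ satisfies $\|f_T-\mathrm{id}\|\le1/j$. Let $\mathcal O_{m,j}$ be the interior of this set. It suffices to show that each $\mathcal O_{m,j}$ is dense.

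Take $p$ from Theorem 1 with $\eta\le1/j$, and fix $T\ge j$ satisfying the mesh condition. Suppose that $\tilde p/p$ lies between $(1+\kappa)^{-1}$ and $1+\kappa$. Then the losses under $p$ and $\tilde p$ differ by a factor of at most $1+\kappa$. Also $\inf\mathcal L_t\le\mathcal L_t(f_{t-1})\lesssim j^2$.

An exact run for $\tilde p$ is therefore a run for $p$ with $\varepsilon_t^2=O(\kappa j^2)$. For small $\kappa$, Theorem 1 applies to it. Hence $p\in\mathcal O_{m,j}$. Such targets $p$ are dense, because $\mu$ is an arbitrary smooth target and $\eta$ can be arbitrarily small. ∎

### A.6 Proof of Proposition 2

**(a)** The class $\mathcal F_m$ consists of the matrices $I+W$, where $W$ has rank at most $m$ and nuclear norm at most $2$. Each $\Phi_t$ only rescales the first coordinate, by a factor in $[1,\sqrt{5/4}]$. So $\Phi_t\in\mathcal F_1$.

Let $h$ be the common step. In each coordinate, $K_t\Phi_{t-1}$ equals $\Phi_t$ times the correlation between $X_{t-1}$ and $X_t$. This correlation is $1-O(h^2)$, so $\mathcal D\lesssim\sqrt d/T=T^{-1/2}$.

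Write $n=t-1$. We show by induction that
$$f_t=I-(1-\cos^nh)\Pi,$$
where $\Pi$ is an orthogonal projection of rank $m$ that annihilates the first coordinate vector.

Let $Y_t$ be the matrix of the label, and let $C_t$ be the covariance of $X_t$. Step $t$ minimizes the Frobenius norm of $(W-(Y_t-I))C_t^{1/2}$. By the induction hypothesis, $(Y_t-I)C_t^{1/2}$ has singular value $1-\cos^nh$ on the range of $\Pi$. It has singular value $1-\cos h$ on the rest of the last $d-1$ coordinates. On the first coordinate its singular value is
$$\frac{|1-\cos h-\zeta|}{\sqrt{1+\frac14\cos^2\theta_t}},\qquad \zeta=\tfrac14\cos\theta_t\,(\cos\theta_{t-1}-\cos\theta_t).$$
Since $nh^2/2\le\pi^2/16$,
$$0\le\zeta\le nh^2/4<1-e^{-nh^2/2}\le1-\cos^nh .$$
Moreover, $\zeta>0$ when $n=1$. The singular value on the first coordinate is thus strictly below $1-\cos^nh$.

By the Eckart–Young theorem, the minimizers of rank at most $m$ are $W=-(1-\cos^nh)\Pi$. The projection $\Pi$ is arbitrary at $n=1$, subject to the stated conditions, and is unchanged afterwards. The nuclear norm of $W$ is at most $mnh^2/2\le\pi^2/8<2$. These are therefore also the minimizers over $\mathcal F_m$.

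The first output coordinate is $Z_1$. Testing against $x\mapsto|x_1|$ gives
$$W_1(f_T(Z),X_1)\ge(\sqrt{5/4}-1)\sqrt{2/\pi}>0.09 .$$

**(b)** Put $\phi(x)=x+\sqrt\delta\sin(x/\delta)$, and let
$$\mathcal C=\big\{x+b+\delta\cos(x/\delta)+\lambda\phi(x):\ b\in\mathbb R,\ |\lambda|\le\sqrt\delta\big\}.$$
This class is convex, and its members are $4$-Lipschitz. The flow maps are translations, so they lie within $\delta$ of $\mathcal C$.

Here $X_t\sim\mathcal N(\cos\theta_t,1)$. Put $\zeta_t=\cos\theta_{t-1}-\cos\theta_t$. For $f\in\mathcal C$, Taylor's formula gives $K_tf=f+\zeta_tf'+O_\delta(h_t^2)$ in $L^2$. While the constraint on $\lambda$ is inactive, least squares gives, for $t\ge3$,
$$\lambda_t=\lambda_{t-1}+\zeta_t\,\frac{\operatorname{Cov}(f_{t-1}'(X_t),\phi(X_t))}{\operatorname{Var}\phi(X_t)}+O_\delta(h_t^2).$$
We have $f'=1+\lambda-\sin(x/\delta)+\lambda\delta^{-1/2}\cos(x/\delta)$. Hence the covariance is $-\sqrt\delta/2+O(\delta)$, and the variance is $1+O(\delta)$. Also $\lambda_2=O(\delta+\bar h)$ and $\sum_{t\ge3}\zeta_t=1-O(\bar h)$.

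For small $\delta$ and fine grids, the constraint therefore stays inactive, and
$$\lambda_T=-\tfrac12\sqrt\delta+O(\delta)+O_\delta(\bar h).$$
Finally, $f_T(x)=(1+\lambda_T)x+b_T+O(\delta)$ uniformly in $x$, while $X_1$ is Gaussian with variance $1$. So the error is at least $\sqrt{2/\pi}\,|\lambda_T|-O(\delta)\ge\sqrt\delta/3$. ∎

### A.7 Targets with bounded support

Li, Huang and Wei assume that $|X_0|\le T^{c_R}$ for a constant $c_R>0$. Let $\tilde p$ be the target $p$ of Theorem 1 conditioned on this event. Use the standard schedule and $R\le T$, with $T$ large and the mesh condition in force. We check that exact runs for $\tilde p$ still satisfy $\|f_T-\mathrm{id}\|\le\eta$, and that the flow maps of $\tilde p$ are $O(1)$-Lipschitz.

The quantity $f(X_t)-f_{t-1}(X_{t-1})$ is a $4R$-Lipschitz function of $(X_0,Z)$. Its square is therefore $O(\mathcal L_t(f)+R^2(1+X_0^2+Z^2))$ pointwise. Conditioning changes the loss by
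$$O\big(e^{-T^{2c_R}/4}\big)\,\big(\mathcal L_t(f)+R^2\big).$$
Since $\inf\mathcal L_t\lesssim R^2$, an exact run for $\tilde p$ is a run for $p$ with superpolynomially small tolerances. Under the standard schedule, $\bar\varepsilon_t\ge T^{-O(1)}$. So Theorem 1 applies.

The marginals for $\tilde p$ are within constant factors of the marginals $\bar q_\theta$ for the truncated Gaussian. These are log-concave, so the profiles $I_\theta=\bar q_\theta\circ\bar Q_\theta^{-1}$ are concave. The velocity of the truncated Gaussian is
$$\tan\theta\,\big(\log P_\theta\mathbf 1_{[-T^{c_R},T^{c_R}]}\big)',$$
which is nonincreasing in $x$. Its flow maps are thus contractions, as in Kim and Milman (2012). Equivalently, $I_\theta\le I_{\theta'}$ for $\theta'\le\theta$. The proof of Proposition 1(a), with $I_\theta$ in place of $I$, now gives the Lipschitz bound.
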